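# On Local Minimizers of ψ-Learning

Claude

*Autonomous unpublished manuscript*

The risk bounds for ψ-learning concern a global minimizer of a nonconvex cost, whereas practical algorithms return local ones. We determine how far the bounds extend to local minimizers. The setting is linear classification through the origin, with inputs uniform on a ball of fixed dimension $d\ge2$ and a finite noise exponent $\alpha$. Errors are measured up to the sign of the classifier. A global minimizer attains the rate $n^{-(\alpha+1)/(\alpha+2)}$ up to a logarithm. We construct distributions under which, with high probability, every ψ that is convex on the positive axis and every tuning parameter produce a local minimizer with excess error at least of order $n^{-(\alpha-1/2)_+/(\alpha+2)}$. Hence no such choice makes all local minimizers uniformly consistent when $\alpha\le1/2$. When $\alpha>1/2$, suitably tuned ψ-learning attains this order at all its nonzero stationary points, at any fixed confidence level.

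KEY WORDS: Classification; Local minimizer; Lower bound; Margins; Nonconvex optimization; Tsybakov noise.

## 1. INTRODUCTION

Nonconvex margin losses are attractive because they track the misclassification error more closely than the hinge loss of the support vector machine (SVM). Shen, Tseng, Zhang, and Wong (2003), hereafter STZW, made this precise for ψ-learning. Their theorem gives fast rates under a condition, indexed by $\alpha$, on how often the conditional class probability is close to $1/2$.

That theorem applies to a global minimizer or a close approximation to one. The search method of STZW, and the difference convex algorithm used later (Liu, Shen, and Doss 2005), do not guarantee such a point. In several other nonconvex problems this does not matter, because every stationary point is about as accurate as the global minimizer (Loh and Wainwright 2015; Mei, Bai, and Montanari 2018). One may hope to strengthen the theorem of STZW in the same way by choosing ψ and the tuning parameter well.

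We find the exact limit of such a strengthening for the uniform design of their linear example, in any dimension $d\ge2$ and without an intercept. For ψ convex on the positive axis, the best rate that can be guaranteed for all local minimizers is $n^{-\rho}$, where

$$\rho=\frac{(\alpha-1/2)_+}{\alpha+2}.$$

For $\alpha=1$ this is $n^{-1/6}$, against $n^{-2/3}$ for the global minimizer. For $\alpha\le1/2$ there is no rate. The lower bound comes from a property of the sample that does not involve the loss. It therefore holds for all these losses and tuning parameters at once, even if they are chosen from the data.

Section 2 describes the setting and a principle for comparing directions. Section 3 gives the theorems, relates them to earlier work, and presents the hard distributions. Section 4 draws consequences for implementation, and Section 5 discusses the scope of the results. All proofs are in the Appendix.

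## 2. ψ-LEARNING AND ITS LOCAL MINIMIZERS

### 2.1 Framework

Let $(X_i,Y_i)_{i=1}^n$ be independent copies of $(X,Y)\in\mathbb R^d\times\{\pm1\}$, with $\|X\|\le1$. Put $m(x)=E(Y\mid X=x)$. The excess error of $Sign(w\cdot x)$ is

$$e(w)=E\,|m(X)|\,I\{Sign(w\cdot X)\ne Sign(m(X))\}.$$

Write $U_i=Y_iX_i$, so that the margins are $w\cdot U_i$, and let $P_n$ be the empirical distribution of the $U_i$. The cost of ψ-learning is

$$\tfrac12\|w\|^2+C\sum_{i=1}^n\psi(w\cdot U_i),\qquad C>0. \tag{1}$$

Let $\Psi$ consist of the functions that equal 2 on $(-\infty,0)$, are continuous and convex on $[0,\infty)$, vanish on $[1,\infty)$, and satisfy $0<\psi(0)\le2$. It contains both losses proposed by STZW, which equal $\psi_0(x)=1-x$ and $\psi_1(x)=2(1-x)$ on $[0,1]$.

Two conventions rule out trivial lower bounds. First, we omit the intercept, because with it the constant classifiers are always local minimizers. Second, stationary points can occur near the reverse of the Bayes direction, and these are repaired by a change of sign. We therefore measure accuracy by

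$$\bar e(w)=\min\{e(w),e(-w)\}.$$

For $\psi=\psi_1$, call $w\neq0$ *stationary* if

$$w=2C\sum_{i=1}^na_iU_i, \tag{2}$$

where $a_i\in[0,1]$, $a_i=1$ if $0<w\cdot U_i<1$, and $a_i=0$ if $w\cdot U_i\notin[0,1]$. Every nonzero local minimizer of (1) satisfies this first-order condition.

### 2.2 Properties of the Loss

The lower bound covers a larger class. Let $\Phi$ consist of the nonincreasing, right-continuous $\phi:\mathbb R\to\mathbb R$ for which $\phi(-x)-\phi(x)$ is positive and concave on $(0,\infty)$. It contains $\Psi$ and the zero-one, ramp, sigmoid, hinge, and logistic losses. Put $R_\phi(w)=n^{-1}\sum_i\phi(w\cdot U_i)$.

**Proposition 1.** For unit vectors $v$ and $v'$, let $\Delta_n(t)=P_n(v'\cdot U\ge t)-P_n(v\cdot U\ge t)$. Suppose that, for some $\eta>0$,

- $\Delta_n(t)>0$ for $|t|\le1/4$;
- $\Delta_n(t)\ge3\eta$ for $1/4<|t|\le1/2$;
- $\Delta_n(t)\ge-\eta$ for $|t|>1/2$.

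Then $R_\phi(rv')<R_\phi(rv)$ for every $\phi\in\Phi$ and $r>0$.

**Proposition 2.** Suppose that every $d$ of the $U_i$ are linearly independent. Let $H$ be a closed subset of the unit sphere containing a direction with at most $n-d$ negative margins. For every $\psi\in\Psi$ and $C>0$, the cost (1) attains its minimum over $\{rv:r>0,\ v\in H\}$.

## 3. LEARNING THEORY

### 3.1 Theory

Fix $d\ge2$ and $0<\alpha<\infty$. Let $\mathcal P_\alpha$ be the class of distributions satisfying the following assumptions.

**Assumption A.** The law $P_X$ of $X$ is uniform on the unit ball, and there is a unit vector $w^*$ with $m(x)\,w^*\cdot x\ge0$ for all $x$.

**Assumption B.** $P_X(|m|\le t)\le c_1t^\alpha$ for all $t>0$.

Assumption B is the noise condition of STZW, related to that of Mammen and Tsybakov (1999). Throughout, $c_1$ is fixed and sufficiently large in terms of $d$ and $\alpha$.

The global minimizer provides the benchmark. Under Assumption A, halfspaces through the origin have bracketing entropy $O(\log(1/\varepsilon))$. Put $\delta_n^2=(\log n/n)^{(\alpha+1)/(\alpha+2)}$. Theorem 1 of STZW, with the approximating function $\delta_n^{-2}w^*\cdot x$, gives the excess error $O_p(\delta_n^2)$ when $nC$ is of order $\delta_n^{-6}$.

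**Theorem 1.** For every $\varepsilon>0$ there is $c_2>0$ with the following property. For all large $n$, there is a distribution in $\mathcal P_\alpha$ under which, with probability at least $1-\varepsilon$, both of these statements hold.

(a) For every $\psi\in\Psi$ and $C>0$, the cost (1) has a local minimizer $w\ne0$ with $\bar e(w)\ge c_2n^{-\rho}$.

(b) For every $\phi\in\Phi$ and $r>0$, the restriction of $R_\phi$ to $\{\|w\|=r\}$ has a local minimizer with $\bar e(w)\ge c_2n^{-\rho}$.

If $\alpha<1/2$, then the distribution and $c_2$ can be chosen independently of $n$ and $\varepsilon$.

The next two theorems describe the role of $C$. It is convenient to use $\gamma=(nC)^{-1/3}$, which plays the part of the margin width $1/\|w\|$.

**Theorem 2.** Let $\alpha>1/2$, $\psi=\psi_1$, and $\gamma\ge n^{-\alpha/(\alpha+2)}$. There are positive constants $c_3,c_4$, depending only on $(d,\alpha,c_1)$, such that under any distribution in $\mathcal P_\alpha$,

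$$P\Big(\bar e(w)\le c_3\gamma^{1-1/(2\alpha)}\text{ for every stationary }w\Big)\ge1-c_3\exp(-c_4n\gamma^{1+2/\alpha}).$$

**Theorem 3.** Let $0<\alpha<\infty$, fix $\psi\in\Psi$, and let $C=C_n$ be a deterministic sequence with $\gamma=o(n^{-\alpha/(\alpha+2)})$. There is a sequence of distributions in $\mathcal P_\alpha$ under which, with probability tending to 1, the cost (1) has a local minimizer $w\neq0$ with $\bar e(w)\ge1/5$.

**Corollary 1.** Let $\alpha>1/2$, and let $W_n$ be the supremum of $\bar e$ over the nonzero local minimizers of (1). For every $\varepsilon>0$ there are $c_5,c_6>0$ such that the choice $\psi=\psi_1$, $C=c_5n^{(2\alpha-2)/(\alpha+2)}$ gives

$$\sup_{\mathcal P_\alpha}P(W_n>c_6n^{-\rho})\le\varepsilon.$$

No choice of $\psi\in\Psi$ and $C$, even a data-dependent one, gives $W_n=o_p(n^{-\rho})$ uniformly over $\mathcal P_\alpha$.

*Remark 1.* The tuning used for the global minimizer has $\gamma$ of order $\delta_n^2$, so Theorem 3 applies to it. For every finite $\alpha$, this tuning permits local minimizers whose excess error does not tend to 0.

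*Remark 2.* The sign in Theorem 2 can be chosen by comparing training errors. Indeed, $e(w)+e(-w)=E|m(X)|$ is bounded away from 0 on $\mathcal P_\alpha$, and training errors converge uniformly in $w$.

We now compare these results with earlier work. Diakonikolas, Kontonis, Tzamos, and Zarifis (2020) showed that under bounded noise ($\alpha=\infty$), stationary points of a smoothed population error are close to $\pm w^*$. The closest result is that of Li and Zhang (2024), who extended this to $\alpha>1/2$, which is the range $(1/3,1]$ in their parameterization. Both articles allow more general designs than ours. Inequality (A.5) below is their population argument, adapted to $\psi_1$. Theorem 1 shows that the restriction $\alpha>1/2$ is necessary for the empirical cost of every loss in $\Phi$. Theorems 1 and 2 together identify the sample rate above that threshold, with no logarithmic gap.

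The lower bounds of Long and Servedio (2010) and of Awasthi, Balcan, Haghtalab, and Urner (2015) concern convex losses. The latter authors misled the hinge loss on the ball by making the noise uneven across sectors, an idea that we also use. Here the trap must also catch losses arbitrarily close to the zero-one loss, whose global minimizers are accurate.

### 3.2 Illustrative Examples

The examples behind Theorem 1 resemble Simpson's paradox. The Bayes rule gives $x_2$ a negative coefficient. Yet, outside a thin slab, $Y$ and $X_2$ are positively correlated given the other coordinates. The slab is so noisy that a sample cannot be distinguished from one in which the correlation is positive there too. A hyperplane in the parameter space then becomes a barrier for all losses.

Let $\kappa=\kappa_n\in(0,1]$, with $n\kappa$ at least a fixed positive power of $n$. Define

$$\delta=(n\kappa)^{-2/5},\qquad h=\kappa\delta^{1/2},\qquad q(z)=\min\{1,(z^2+h^2)/\kappa^2\},$$

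so that $nh\delta^2=1$. Let $\Gamma=\{x:0<x_2/x_1<1/\kappa\}$ and $c_0=1/768$. We consider uniform $X$ and odd functions $m$ that have the sign of $x_1-\kappa x_2$ and satisfy

$$|m|=\tfrac12\ \text{ on }\Gamma,\qquad |m(x)|\le c_0\,q\big((|x_1|-Lh)_+\big)\ \text{ off }\Gamma. \tag{3}$$

Thus $w^*$ is proportional to $(1,-\kappa,0,\dots,0)$. Put $\theta=\arctan\kappa$.

**Proposition 3.** There is $\kappa_0>0$, depending only on $d$, such that the following holds for every $\varepsilon>0$ and every sufficiently large fixed $L$. Suppose that $\kappa\le\kappa_0$, that (3) holds, and that $n$ is large. With probability at least $1-\varepsilon$, there is a closed hemisphere $H$ such that:

(i) every point of $H$ makes an angle of at least $\theta$ with $w^*$;

(ii) for all $\phi\in\Phi$ and $r>0$, every minimizer of $R_\phi(rv)$ over $v\in H$ is interior to $H$ and makes an angle of at least $\theta$ with $-w^*$.

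*3.2.1 The Case $\alpha\ge1/2$.* Take equality in (3), with $L\ge1/\kappa_0$ and

$$\delta=(L/n)^{1/(\alpha+2)},\qquad\kappa=\delta^{\alpha-1/2}/L.$$

These values satisfy $\delta=(n\kappa)^{-2/5}$. We have $|m|\ge c_0\delta$ almost everywhere. For $\delta\le y<1$, the inequality $|m(x)|\le c_0y$ implies

$$|x_1|\le Lh+\kappa y^{1/2}\le2L\kappa y^{1/2}\le2y^\alpha.$$

Hence Assumption B holds, with a constant that does not depend on $L$.

*3.2.2 The Case $\alpha<1/2$.* Take $\kappa=\kappa_0$, and let $|m(x)|=c_0|x_1|^{1/\alpha}/4$ off $\Gamma$. This distribution does not depend on $n$, and it satisfies Assumption B. It also satisfies (3) for every fixed $L$ and all large $n$. For $|x_1|\ge2Lh$, use $|x_1|^{1/\alpha}/4\le(|x_1|-Lh)^2$. For smaller $|x_1|$, use $(2Lh)^{1/\alpha}\le h^2$.

## 4. IMPLEMENTATION

A nonzero fixed point of the difference convex algorithm for $\psi_1(x)=2(1-x)_+-2(-x)_+$ satisfies (2). Theorem 2 therefore applies to it, whatever the starting value. By Theorem 1, a better guarantee must use something beyond local optimality, such as the path of the algorithm or a comparison of several runs.

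STZW suggest the SVM as a starting value. On the event of Proposition 3, it lies on the wrong side of the barrier. To see this, first apply (ii) to $\phi(x)=-x$, which shows that $\sum_iU_i$ points into the interior of $H$. The minimizer of the SVM cost over the halfspace generated by $H$ is then nonzero. By (ii) it is interior, and by convexity it is the global SVM solution.

For $d=2$, the proof shows that $R_\phi$ is larger at each end of the half circle $H$ than at the point an angle $h$ further inside. A continuous descent path of fixed norm that starts between these two inner points can never leave $H$. This covers asymptotically half of all starting directions.

## 5. DISCUSSION

In the setting studied here, replacing global by local optimality costs a factor of $n^{3/(2\alpha+4)}$, up to a logarithm, when $\alpha>1/2$. It costs uniform consistency when $\alpha\le1/2$. The obstruction belongs to the landscape of a single margin cost and is not a computational lower bound. Polynomial-time methods of a different kind learn halfspaces for every fixed $\alpha$ (Diakonikolas, Kane, Kontonis, Tzamos, and Zarifis 2021).

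Our lower bounds concern the worst local minimizer. We have not shown that the difference convex algorithm converges to it. The sharp behavior for $\alpha=\infty$, and for kernel ψ-learning, is not addressed.

## APPENDIX: PROOFS

Below, $c$ and $c'$ are positive constants whose values may change. They never depend on $n$, $A$, or $L$. We use three facts about the uniform law on the ball.

- A slab of width $x$ has probability at most $c'x$.
- Two central slabs of width $x$, with normals at angle $\omega$, meet in a set of probability at most $c'x^2/\sin\omega$.
- Two directions at angle $\omega$ classify differently with probability $\omega/\pi$.

The density of $U$ with respect to $P_X$ is $1+\bar m$, where $\bar m(u)=\{m(u)-m(-u)\}/2$. In particular, the $U_i$ are almost surely in general position.

**Proof of Proposition 1.** Let $\mu$ be the Stieltjes measure of $t\mapsto-\phi(rt)$. Then

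$$R_\phi(rv)-R_\phi(rv')=\int_{[-1,1]}\Delta_n\,d\mu.$$

The function $x\mapsto\mu((-x,x])$ is positive and concave. Hence $\mu$ has no atom other than at 0, $\mu(|t|\le1/4)>0$, and

$$\mu(1/2<|t|\le1)\le2\mu(1/4<|t|\le1/2).$$

The integral is therefore positive. ∎

**Proof of Proposition 2.** The cost is lower semicontinuous and coercive, so it suffices to exclude minimizing sequences that tend to 0. Let $v_0\in H$ have the smallest number $N$ of negative margins. Along any sequence in the cone tending to 0, the lower limit of the cost is at least $C\{2N+\psi(0)(n-N)\}$. At most $d-1$ margins of $v_0$ vanish, so one is positive. Since $\psi(x)\le\psi(0)(1-x)$ on $[0,1]$, the cost at $rv_0$ is strictly below this value for small $r>0$. ∎

**Lemma A.1.** Consider functions on the ball that are differences of two indicators of intersections of at most three halfspaces, possibly multiplied by $\nu\cdot u$ for a unit vector $\nu$. Let $\mathcal G$ be a family of such functions that vanish outside one set of probability at most $p$. Put $Z=\sup_{\mathcal G}|P_ng-Eg(U)|$. Then

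$$EZ\le c'(p/n)^{1/2},\qquad P(Z\ge yp)\le3\exp(-cnpy^2)\quad(0<y\le1).$$

*Proof.* The family is VC-subgraph, with index bounded in terms of $d$ and an envelope of $L_2$ norm at most $p^{1/2}$. The first bound is the maximal inequality for such families (van der Vaart and Wellner 1996, thms. 2.6.7 and 2.14.1). Talagrand's (1996) inequality gives $Z\le c'\{EZ+(px/n)^{1/2}+x/n\}$ with probability at least $1-e^{-x}$, for $x\ge1$. Take $x=cnpy^2$. If this is below 1, the claim is trivial. ∎

The next lemma is the mixture argument of minimax testing (Ingster and Suslina 2003). Put

$$v_a=(\cos a,\sin a,0,\dots,0),\qquad\nu_a=(-\sin a,\cos a,0,\dots,0).$$

**Lemma A.2.** Let $m$ be odd with $|m|\le1/2$. Let $nh\delta^2=1$, $A\geq1$, $A^2\delta\le1/4$, and $Lh\le1$. For $a\in[0,Lh]$, let $g_a$ be odd with

$$|g_a(u)|\le A^2\delta\,I(|v_a\cdot u|\le2Ah).$$

Let $P$ and $Q_a$ have densities $1+m$ and $1+m+g_a$ with respect to $P_X$. The total variation distance between $P^n$ and the average of $Q_a^n$ over $a\in[0,Lh]$ is bounded by a function of $(A,L,d)$ that tends to 0 as $L\to\infty$.

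*Proof.* Write $a=Lh\xi$ and $a'=Lh\xi'$, with $\xi,\xi'$ independent and uniform on $[0,1]$. The second moment of the likelihood ratio is

$$E_{\xi,\xi'}\Big(1+\int\frac{g_ag_{a'}}{1+m}\,dP_X\Big)^n\le E_{\xi,\xi'}\exp\Big(c'A^5\min\Big\{1,\frac{A}{L|\xi-\xi'|}\Big\}\Big).$$

The right side tends to 1 by dominated convergence. ∎

**Proof of Proposition 3.** Fix $A\ge4$ and $a\in[0,Lh]$. Write $z=v_a\cdot u$ and $s=\nu_a\cdot u$. Let $Q_a$ have density $1+m_a$, where

$$m_a(u)=m(u)+A^2\delta\,Sign(s)\,I(|z|\le2Ah).$$

Let $H=\{v:\|v\|=1,\ v\cdot\nu_a\ge0\}$. Since $w^*\cdot\nu_a=-\sin(\theta+a)$, statement (i) holds.

We show that (ii) holds with $Q_a^n$-probability at least $1-c'A^{-3/2}-o(1)$, uniformly in $a$, whenever $A$ is large. Here $o(1)$ refers to $n\to\infty$ with $A$ and $L$ fixed. Choosing first $A$ and then $L$ large, and applying Lemma A.2, proves the proposition.

*Step 1: An estimate along lines.* Let $u,u'$ lie in the ball with $\|u-u'\|\le h$, and let $(z,s)$ be the above coordinates of $u$. Put $\sigma=2h+2Lh|z|$. We claim that, for large $n$,

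$$\begin{aligned}s\,m_a(u')\ge{}&|s|\Big[\tfrac12I\big\{|z|\ge4h,\ 0<s/z<\tfrac1{4\kappa}\big\}+A^2\delta I(|z|\le Ah)-3c_0q(z)\Big]\\&-2|s|\,I(|s|\le\sigma).\end{aligned} \tag{A.1}$$

If $|s|\le\sigma$, this holds because $|m_a|\le1$ and the bracket is at most 1.

Suppose that $|s|>\sigma$. The coordinates $u_1'$ and $u_2'$ are within $h$ of $z\cos a-s\sin a$ and $z\sin a+s\cos a$. Hence $u_2'$ and $\nu_a\cdot u'$ have the sign of $s$, and $|u_2'|\le2|s|$. The added term in $m_a$ thus contributes at least $|s|A^2\delta I(|z|\le Ah)$. If $u'\in\Gamma$, then $s\,m(u')=|s|/2$. Otherwise (3) gives

$$|m(u')|\le c_0q(|z|+h)\le3c_0q(z).$$

It remains to check that $u'\in\Gamma$ when the first indicator in (A.1) equals 1. By symmetry take $z>0$. Then

$$u_1'\ge z(\cos a-L\delta^{1/2}/4-1/4)\ge z/2,\qquad0<u_2'<z/(2\kappa).$$

This proves (A.1).

Now integrate the right side of (A.1) over $|s|\le\ell$, where $\ell\le1$. For $|z|\ge4h$, its first term gives

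$$\tfrac14\min\{\ell,|z|/(4\kappa)\}^2\ge\ell^2q(z)/128.$$

The third term gives $-\ell^2q(z)/256$, and the last gives at least $-2\sigma^2$. Put $q_A(z)=\min\{1,z^2/\kappa^2+A^2\delta\}$. If $|z|>Ah$, then $q\ge q_A/2$. If $|z|\le Ah$, then $q\le q_A\le2A^2\delta$. Since $h^2\le\delta$ and $z^2\le q_A(z)$, in both cases the integral is at least

$$(\ell^2/512-16L^2h^2)\,q_A(z)-16\delta. \tag{A.2}$$

*Step 2: The population margins.* Let $v$ lie on the boundary of $H$, so that $v\perp\nu_a$. Let $T_\tau$ rotate the plane of $v$ and $\nu_a$ through the angle $\tau$, from $v$ toward $\nu_a$. Put $v'=T_hv\in H$ and

$$g_{v,t}(u)=I(v'\cdot u\ge t)-I(v\cdot u\ge t),\qquad\Delta(v,t)=\int g_{v,t}\,dQ_a.$$

For every bounded Borel function $F$ supported on the ball,

$$\int Fg_{v,t}\,du=\int_0^h\int_{\{v\cdot u=t\}}s\,F(T_\tau u)\,du\,d\tau,$$

where the inner integral is with respect to surface measure. For smooth $F$ this follows by differentiating in the angle. The general case follows because both sides define finite signed measures.

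Take $F=1+m_a$ on the ball. The constant contributes 0 by symmetry. Write $u=y+s\nu_a$ with $y\perp\nu_a$, so that $|s|\le\ell=(1-\|y\|^2)^{1/2}$ and $z=v_a\cdot y$. Since $\|T_\tau u-u\|\le h$, the integral over $s$ is at least (A.2). In particular,

$$\Delta(v,t)\ge-o(h)\quad\text{uniformly in }v\text{ and }t. \tag{A.3}$$

Let $\beta$ be the distance from $v_a$ to the line spanned by $v$, and put $D=A+(|t|+\beta)/h$. On the slice $\{v\cdot y=t\}$ we have $|z|\le|t|+\beta$, so $q_A(z)\le\min(1,\delta D^2)$.

For $|t|\le1/2$, a part of the slice of measure at least $c$ has $\ell^2\ge1/2$ and $z^2\ge(t^2+\beta^2)/32$. When $d=2$, the slice is a single point, with $\beta=0$ and $|z|=|t|$. When $d\ge3$, write $y=tv+y'$, so that $z=t\,v_a\cdot v+\beta\,v''\cdot y'$ for a unit vector $v''$ orthogonal to $v$ and $\nu_a$. Then take those $y'$ with $\|y'\|\le1/2$ and $|v''\cdot y'|\ge1/4$ for which the two summands do not have opposite signs.

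Integrating (A.2) now gives $\Delta\ge h\{(c-o(1))\min(1,\delta D^2)-c'\delta\}$. Since $D\ge A$, for large $A$ we obtain

$$\Delta(v,t)\ge ch\min(1,\delta D^2),\qquad|t|\le1/2. \tag{A.4}$$

*Step 3: The empirical margins.* The function $g_{v,t}$ vanishes unless $|v\cdot u-t|\le h$. Divide the pairs $(v,t)$ with $|t|\le1$ into $O(h^{-d})$ cells of diameter $h$, and apply Lemma A.1 in each cell. Since $nh=\delta^{-2}$ is at least a positive power of $n$,

$$\sup_{v,t}|P_ng_{v,t}-\Delta(v,t)|=o_p(h).$$

This suffices where $\delta D^2\ge1/16$, a region that includes $|t|\ge1/4$.

For the remaining pairs, consider the shells $D_j/2\le D\le D_j$, where $D_j=2^jA$ and $j\ge1$. All functions in shell $j$ vanish outside $\{|z|\le2D_jh\}$. Their maximal deviation has expectation at most

$$c'(D_jh/n)^{1/2}=c'h\delta D_j^{1/2},$$

whereas their means are at least $ch\delta D_j^2$ by (A.4). By Markov's inequality, the probability that any of these empirical means is nonpositive is at most $\sum_jc'D_j^{-3/2}\le c'A^{-3/2}$.

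Together with (A.3) and (A.4), this verifies the conditions of Proposition 1 for every boundary point $v$ and its rotation $v'$. Hence no boundary point is a minimizer over $H$.

*Step 4: The reverse direction.* Because $m_a$ is odd,

$$Q_a(w^*\cdot U\ge t)-Q_a(-w^*\cdot U\ge t)=2\int_{\{w^*\cdot u\ge|t|\}}m_a\,dP_X.$$

This is at least $-o(1)$ for all $t$. It is at least $c$ for $|t|\le1/2$, by the contribution of $\Gamma$.

Replace $w^*$ by $v_a$, replace $-w^*$ by any $v$ within the angle $\theta$ of it, and replace $Q_a$ by $P_n$. The left side changes by at most $c'\theta+o_p(1)$, uniformly in $v$ and $t$. If $\kappa_0$ is small, Proposition 1 gives $R_\phi(rv_a)<R_\phi(rv)$. Since $v_a\in H$, such a $v$ is not a minimizer. This proves (ii). ∎

**Proof of Theorem 1.** Use the distribution of Section 3.2.1 or 3.2.2, and work on the event of Proposition 3.

For (b), the lower semicontinuous function $R_\phi(rv)$ attains its minimum over $H$. The minimizer is interior, so it is a local minimizer on the sphere.

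For (a), $H$ contains a pair of opposite directions, one of which has at most $n/2$ negative margins. By Proposition 2, the cost (1) has a nonzero minimizer $w$ over the cone generated by $H$. Its direction minimizes $R_\psi(\|w\|v)$ over $H$. Hence $w$ lies in the open halfspace and is a local minimizer in $\mathbb R^d$.

In both cases, each of $w$ and $-w$ disagrees with the Bayes rule on a set of probability at least $\theta/\pi$. In Section 3.2.1, $Lh=o(\kappa)$. For a small constant $c$, the slab $\{|x_1|\le Lh+c\kappa\}$ therefore has probability at most $\theta/(2\pi)$, and $|m|\ge c_0c^2$ outside it. Thus $\bar e(w)$ is at least a constant times $\kappa=L^{\rho-1}n^{-\rho}$.

In Section 3.2.2, the same argument gives a fixed positive lower bound. That distribution does not depend on $L$, so $\varepsilon$ is arbitrary. ∎

**Proof of Theorem 2.** By enlarging $c_3$, we may assume that $n$ is large and $\gamma$ is small. Under Assumption A, $\bar m$ has the sign of $w^*\cdot u$, and $|\bar m|\ge|m|/2$.

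Write a stationary point as $w=v/h$, with $\|v\|=1$. In this proof, $h$ and $\theta$ refer to this point. Write $w^*=v\cos\theta+\nu\sin\theta$, with $\theta\in[0,\pi]$ and a unit vector $\nu\perp v$. Put $z=v\cdot u$ and $s=\nu\cdot u$. Since $\bar e(w)\le\sin\theta$, it suffices to bound $\sin\theta$. Equation (2) gives

$$n^{-1}\sum_ia_iz_i=\gamma^3/(2h),\qquad\sum_ia_is_i=0.$$

*Step 1: The margin width.* Let $K$ be a large constant. We may assume that $\sin\theta\ge K\gamma$, since otherwise the conclusion holds. Then $w^*\cdot u\ge0$ on the set

$$B=\{K\gamma/8\le z\le K\gamma/4,\ s\ge1/4\}.$$

Hence $P(U\in B)\ge P_X(B)\ge cK\gamma$, with $c$ independent of $K$.

Cover the directions $v$ by caps of radius $\gamma$ and apply Lemma A.1. Except with probability $c'\gamma^{-d}e^{-cn\gamma}$, we have simultaneously for all such $v$

$$P_n(B)\ge\tfrac12P(U\in B),\qquad P_n(0\le z\le\gamma)\le c'\gamma.$$

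The exceptional probability is within the bound of the theorem, because $n\gamma\ge n^{2/(\alpha+2)}$.

If $h\ge K\gamma$, the first stationarity equation gives $\gamma^2/(2K)\ge cK^2\gamma^2$, which is false for large $K$. If $h\le\gamma$, it gives $\gamma^3/(2h)\le c'h\gamma$. Therefore $c\gamma\le h\le K\gamma$.

*Step 2: The angular derivative.* Let $g=s\,I(0<z<h)$. At most $2d$ observations have $z\in\{0,h\}$, so the second stationarity equation gives $|P_ng|\le2d/n$. Within the slab, $\bar m$ has the sign of $s$ wherever $|s|>h/\sin\theta$. Since $\int g\,dP_X=0$,

$$Eg(U)\ge G-c'\gamma^3/\sin^2\theta,\qquad G=\int_{\{0<z<h\}}|s\,\bar m|\,dP_X. \tag{A.5}$$

Choose a constant $c_*>0$ such that $S=\{0<z<h,\ |s|\ge1/4\}$ has $P_X(S)\ge3c_*\gamma$ throughout the range of $h$ in Step 1. Put

$$t_j=2^j(c_*\gamma/c_1)^{1/\alpha},\qquad E_j=\{|m|\le t_j\}.$$

By Assumption B, $P_X(E_j)\le2^{j\alpha}c_*\gamma$.

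Let $j$ be the first nonnegative index with $P_X(S\cap E_j)>c_*\gamma$. Then $j\ge1$ and $t_j\le2$. Also $P_X(S\setminus E_{j-1})\ge2c_*\gamma$, which gives $G\ge c_*\gamma t_j/8$. Moreover, $v$ belongs to the deterministic set

$$V_j=\{v:P_X(E_j\cap S_v)\ge c_*\gamma\},\qquad S_v=\{|v\cdot u|\le K\gamma\}.$$

*Step 3: Few slabs are very noisy.* We bound the size of $V_j$ by the overlap argument of Córdoba (1977). Put $D=2^{j\alpha}$. Suppose that $M$ points of $V_j$ are $\lambda D\gamma$-separated up to sign. Apply the Cauchy–Schwarz inequality to the sum of their slab indicators over $E_j$ to obtain

$$(Mc_*\gamma)^2\le Dc_*\gamma\,\{c'M\gamma+c'M^2\gamma/(\lambda D)\}.$$

For a large constant $\lambda$, this forces $M\le c'D$. Hence $V_j$ is covered by $c'D^d$ caps of radius $\gamma$.

Apply Lemma A.1 in each cap. The bound $|P_ng-Eg|\le c_*\gamma t_j/32$ then holds for all $j\ge1$ with $t_j\le2$, all $v\in V_j$, all $\nu$, and all $h\le K\gamma$, except with probability at most

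$$\sum_{j\ge1}c'2^{j\alpha d}\exp(-c4^jn\gamma^{1+2/\alpha})\le c'\exp(-cn\gamma^{1+2/\alpha}).$$

Here we used $n\gamma^{1+2/\alpha}\ge1$.

Finally, $n\gamma t_j\ge cn^{1/(\alpha+2)}$, so $2d/n\le c_*\gamma t_j/32$ for large $n$. Inequality (A.5) now gives $c_*\gamma t_j/16\le c'\gamma^3/\sin^2\theta$. Since $t_j\ge c\gamma^{1/\alpha}$, we conclude that $\sin^2\theta\le c'\gamma^{2-1/\alpha}$. ∎

**Proof of Theorem 3.** Put

$$h=\max\{\gamma,n^{-(\alpha+1)/(\alpha+2)}\},\qquad\delta=(nh)^{-1/2}.$$

Then $\delta^\alpha/h\to\infty$. Let $m(x)=\delta\,Sign(x_2)$ for $|x_1|\le\delta^\alpha$, and $m(x)=Sign(x_2)/2$ otherwise. This distribution belongs to $\mathcal P_\alpha$.

For $a\in[0,Lh]$, write $z=v_a\cdot u$, and let $Q_a$ have density

$$1+m+A\delta\,Sign(z)\,I(|z|\le2Ah).$$

By Lemma A.2, it suffices to prove the claim under $Q_a^n$ with probability at least $1-c'A^{-3/2}-o(1)$. Let $H$ be the cap $\{v:\|v\|=1,\ \|v-v_a\|\le Ah\}$. Its points are asymptotically orthogonal to $w^*$, so $\bar e\to1/4$ uniformly on $H$.

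Choose $b\in(0,1)$ such that $\psi\ge b$ on $[0,b]$, and let $K$ be a large constant. By Lemma A.1 and a covering argument, with probability tending to 1, every unit $v$ satisfies

$$P_n(0\le v\cdot U\le bKh)\ge cKh,\qquad P_n(0\le v\cdot U\le h)\le c'h,$$

with $c$ and $c'$ independent of $K$. Proposition 2 then gives a minimizer $rv$ of (1) over the cone generated by $H$.

Divide (1) by $nC$ and subtract $2P_n(v\cdot U<0)$. At $v/h$, the remainder is at most $\gamma^3/(2h^2)+2c'h$, which is $O(h)$. At $rv$ with $1/r>Kh$, it is at least $bcKh$. For large $K$, it follows that $1/r\le Kh$.

Now take $A$ much larger than $K$. For $v$ on the boundary of $H$ and $0\le t\le Kh$, the function $g=I(z\ge t)-I(v\cdot u\ge t)$ vanishes outside $\{|z|\le2Ah\}$. On that slab $|m|=\delta$ for large $n$. Also $\int g\,dP_X=0$, and comparison with $t=0$ gives

$$\int Sign(z)\,g\,dP_X\ge Ah/\pi-c'Kh.$$

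Consequently,

$$\int g\,dQ_a\ge A\delta(Ah/\pi-c'Kh)-c'Ah\delta\ge cA^2h\delta.$$

By Lemma A.1, the maximal deviation of $P_ng$ has expectation at most $c'A^{1/2}h\delta$. Thus all these empirical means are positive, except with probability $c'A^{-3/2}$.

The Stieltjes measure of $t\mapsto-\psi(rt)$ has mass 2 and is supported on $[0,Kh]$. If the minimizing direction were on the boundary of $H$, replacing it by $v_a$ would therefore lower the cost. Hence the minimizer is interior, and it is a local minimizer of (1). ∎

**Proof of Corollary 1.** The stated $C$ gives $\gamma=c_5^{-1/3}n^{-\alpha/(\alpha+2)}$. Apply Theorem 2 with $c_5$ small. The last assertion follows from Theorem 1(a), whose event covers all ψ and $C$. ∎

## REFERENCES

Awasthi, P., Balcan, M.-F., Haghtalab, N., and Urner, R. (2015), "Efficient Learning of Linear Separators Under Bounded Noise," in *Proceedings of the 28th Conference on Learning Theory*.

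Córdoba, A. (1977), "The Kakeya Maximal Function and the Spherical Summation Multipliers," *American Journal of Mathematics*, 99, 1–22.

Diakonikolas, I., Kane, D. M., Kontonis, V., Tzamos, C., and Zarifis, N. (2021), "Efficiently Learning Halfspaces With Tsybakov Noise," in *Proceedings of the 53rd ACM Symposium on Theory of Computing*.

Diakonikolas, I., Kontonis, V., Tzamos, C., and Zarifis, N. (2020), "Learning Halfspaces With Massart Noise Under Structured Distributions," in *Proceedings of the 33rd Conference on Learning Theory*.

Ingster, Y. I., and Suslina, I. A. (2003), *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, New York: Springer.

Li, Y., and Zhang, C. (2024), "Efficient Active Learning Halfspaces With Tsybakov Noise: A Non-Convex Optimization Approach," in *Proceedings of the 27th International Conference on Artificial Intelligence and Statistics*.

Liu, Y., Shen, X., and Doss, H. (2005), "Multicategory ψ-Learning and Support Vector Machine: Computational Tools," *Journal of Computational and Graphical Statistics*, 14, 219–236.

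Loh, P.-L., and Wainwright, M. J. (2015), "Regularized M-Estimators With Nonconvexity: Statistical and Algorithmic Theory for Local Optima," *Journal of Machine Learning Research*, 16, 559–616.

Long, P. M., and Servedio, R. A. (2010), "Random Classification Noise Defeats All Convex Potential Boosters," *Machine Learning*, 78, 287–304.

Mammen, E., and Tsybakov, A. B. (1999), "Smooth Discrimination Analysis," *The Annals of Statistics*, 27, 1808–1829.

Mei, S., Bai, Y., and Montanari, A. (2018), "The Landscape of Empirical Risk for Nonconvex Losses," *The Annals of Statistics*, 46, 2747–2774.

Shen, X., Tseng, G. C., Zhang, X., and Wong, W. H. (2003), "On ψ-Learning," *Journal of the American Statistical Association*, 98, 724–734.

Talagrand, M. (1996), "New Concentration Inequalities in Product Spaces," *Inventiones Mathematicae*, 126, 505–563.

van der Vaart, A. W., and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, New York: Springer.
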